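# Zero variance or exponentially many samples: A dichotomy for SampleSearch with bounded-parent proposals

Claude

*Autonomous unpublished manuscript*

**Keywords:** Importance sampling; Backtrack-free distribution; Weighted counting; Constraint languages; Cutset sampling; Lower bounds

## Abstract

SampleSearch uses a constraint solver to remove the dead ends of an importance sampler. We determine for which kinds of potentials and constraints this gives an efficient estimator in the worst case. Fix any finite language of non-negative rational functions over a finite domain, and allow evidence. Consider proposals that follow a static ordering and give each variable a table with at most $k$ parents. If the language is *balanced*, which is the known criterion for tractable exact counting, then the product of the marginals has zero variance on every network and under every ordering. For every other language, we construct bounded-degree networks with $n$ variables on which every such proposal, under every ordering, needs $\exp(n/k^{O(1)})$ samples. This holds for $2\le k\le n^{\eta}$, where $\eta>0$ depends on the language. The lower bound uses no complexity assumption. It allows free solver calls, exact weights, adaptation between samples, and $w$-cutset sampling with $w\le n^{\eta}$.

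## 1. Introduction

This paper asks when importance sampling, assisted by a constraint solver, estimates weighted counts efficiently. Instances of this task are computing a probability of evidence, evaluating a partition function and counting models.

Gogate and Dechter [1] introduced SampleSearch for networks in which hard constraints cause most samples to be rejected. They proved that it samples from the *backtrack-free distribution*: at each step, the proposal is conditioned on the values that still extend to a solution. This eliminates rejection and gives an unbiased estimator. It leaves open how many samples are needed, and how much can be gained from a better proposal, a better ordering or cutset sampling [2].

The solver can contribute far more than the removal of wasted samples. On a system of linear equations over a finite field, it turns the uniform proposal into the exact posterior, however large the treewidth. One might hope that a solver and a well-chosen proposal would also handle other tractable constraints, such as Horn or binary clauses.

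We settle this question for every finite language of potentials and constraints, with evidence allowed. The proposals are those of [1]: tables with few parents along a static ordering. There are only two behaviors. For a balanced language, a proposal with no parents makes every sample weight equal to the true count. For any other language, there are networks on which all proposals with a constant number of parents need $e^{\Omega(n)}$ samples, and all proposals with tables of polynomial size need $\exp(n/\mathrm{polylog}\,n)$ samples. The dividing line is that of the dichotomy for exact counting, due to Bulatov [3], Dyer and Richerby [4], and Cai, Chen and Lu [5]. The positive half is a reinterpretation of a condition in [5]. Our main contribution is the lower bound.

Two things make the lower bound difficult. First, the solver's answers depend on the whole partial sample, so the backtrack-free distribution need not have any of the conditional independences of the proposal. Second, a general language expresses a soft interaction only through auxiliary variables. The sampler may interleave these in any order, and so turn soft interactions into constraints that the solver handles. We construct networks in which, under every ordering, many steps reveal information about a common unsampled variable through strictly positive interactions. A dimension argument shows that two of these steps are dependent in a way that neither the parents nor the solver can capture.

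Earlier negative results are of a different kind. Approximate inference is NP-hard [6], and so is avoiding rejection [7]. Such results say nothing once solver calls are free, because approximate counting is possible with an NP oracle [8]. Yuan and Druzdzel [9] describe the extra dependences that an exact proposal may need. Bezáková et al. [10] prove an unconditional exponential lower bound for a particular sequential sampler of contingency tables. To our knowledge, no previous result classifies languages by the sample size of the best backtrack-free proposal.

We use several known techniques. The passage from likelihood ratios to sample size follows Chatterjee and Diaconis [11], and the swapping argument of Section 4.2 is due to van den Berg [12]. Matrix powers and entrywise powers are standard gadgets [13]. The path counting of Section 4.3 is related to lower bounds on coloring numbers at high girth [14].

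Section 2 gives the definitions. Section 3 treats balanced languages, Section 4 states and proves the dichotomy, and Section 5 concludes. Two algebraic proofs appear in Appendix A.

## 2. Preliminaries and background

All variables take values in a finite set $D$ of size $d$. We write $X_{<i}$ for $(X_1,\dots,X_{i-1})$ and $\|\cdot\|$ for total variation distance. In Section 4, constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the language.

### 2.1. Mixed networks over a language

**Definition 1** *(Language and network).* A language $\Gamma$ is a finite set of functions $D^r\to\mathbb Q_{\ge0}$, of any arities. A $\Gamma$-network is a product $F$ of factors. Each factor is a member of $\Gamma$ applied to a tuple of variables, or an evidence factor $\mathbf 1[X=a]$. The weighted count is $Z=\sum_{\mathbf x}F(\mathbf x)$. When $Z>0$, the posterior is $P=F/Z$.

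A *solution* is an assignment with $F(\mathbf x)>0$. A partial assignment is *consistent* if it extends to a solution. The *primal graph* joins variables that share a factor.

**Definition 2** *(Definable functions).* A function is definable if it is obtained from a $\Gamma$-network by summing out all but a list of variables, possibly with repetitions. That network is a *gadget*, the listed variables are its *terminals*, and the others are *internal*. We view a definable function as a matrix whose rows are indexed by its first argument and whose columns are indexed by the remaining arguments.

Definable functions are closed under products, summation and instantiation of arguments. Join two non-zero rows of a matrix when their supports intersect. The connected components of this graph are the *components* of the matrix. A matrix with one component is *connected*.

**Definition 3** *(Balanced language).* $\Gamma$ is balanced if every component of every definable matrix has rank one.

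This is the *weak balance* of [5], applied to $\Gamma$ together with the evidence factors.

**Example 1.** Linear equations over a finite field are balanced, because every definable function is constant on an affine subspace and zero elsewhere. The clause $\neg X\vee\neg Y$ is not balanced, since its rows are $(1,1)$ and $(1,0)$. Neither is disequality on three or more values, nor any positive pairwise potential of rank at least two. The constraint $X\oplus Y\oplus U=0$ with a weight $(1,\lambda)$ on $U$ defines rows $(1,\lambda)$ and $(\lambda,1)$. It is unbalanced for every positive $\lambda\neq1$.

### 2.2. Proposals and the backtrack-free distribution

**Definition 4** *($(k,w)$-proposal).* A $(k,w)$-proposal consists of an ordered set $\mathbf K=(X_1,X_2,\dots)$ of variables and tables $Q_i(X_i\mid\mathbf{pa}_i)$, subject to three conditions:

1. $\mathbf{pa}_i$ consists of at most $k$ earlier variables.
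2. Deleting $\mathbf K$ leaves a primal graph that is empty or has treewidth at most $w$.
3. $\prod_iQ_i$ is positive on every consistent assignment to $\mathbf K$.

**Definition 5** *(Backtrack-free distribution [1]).* Let $Q_i^F(\cdot\mid\mathbf x_{<i})$ be $Q_i(\cdot\mid\mathbf{pa}_i)$ conditioned on the values $a$ for which $(\mathbf x_{<i},a)$ is consistent. The backtrack-free distribution is $Q^F=\prod_iQ_i^F$.

SampleSearch draws from $Q^F$ [1, Theorem 1]. The variables outside $\mathbf K$ are summed out exactly, so a sample $\mathbf x$ of $\mathbf K$ has weight

$$W(\mathbf x)=Z\,\frac{P(\mathbf x)}{Q^F(\mathbf x)}. \tag{1}$$

The estimate $\widehat Z_N$ is the mean weight of $N$ samples. We write $P_i$ for the true conditional distribution $P(X_i\mid X_{<i})$.

## 3. Eliminating the variance on balanced languages

**Proposition 1.** *Let $\Gamma$ be balanced. For every $\Gamma$-network with $Z>0$ and every ordering, the tables $Q_i(a)=P(X_i=a)$ satisfy $Q^F=P$.*

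**Proof.** The matrix $P(X_i=a,X_{<i}=\mathbf u)$ is definable up to a scalar. If $a$ and $b$ are both consistent with $\mathbf u$, their rows intersect and are therefore proportional. Hence $P(a\mid\mathbf u)/P(b\mid\mathbf u)=P(X_i=a)/P(X_i=b)$. □

A solver alone suffices to exploit a zero-variance proposal, even when its tables are unknown. The recursion below resembles exploration methods for deterministic reinforcement learning [15].

**Proposition 2.** *Suppose that an ordering of all $n$ variables and parent sets of size at most $k$ are given, and that some tables satisfy $Q^F=P$. Then $Z$ can be computed with $O(n^2d^{k+3})$ consistency checks and evaluations of $F$.*

**Proof.** Let $Z(\mathbf u)$ be the total weight of the solutions that extend a prefix $\mathbf u$. For consistent extensions at step $i$, the ratio $Z(\mathbf u,a)/Z(\mathbf u,b)$ depends only on the key $(i,\mathbf{pa}_i,a,b)$.

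To compute $Z(\mathbf u)$, extend $\mathbf u$ to a solution $\mathbf x$ and move backward from $Z(\mathbf x)=F(\mathbf x)$. At step $i$, multiply by the sum of the ratios $Z(\mathbf x_{<i},a)/Z(\mathbf x_{<i},x_i)$ over the consistent values $a$. When a ratio with $a\ne x_i$ is not yet stored, compute its numerator recursively and store the ratio under its key.

Nested calls concern only later variables, so each of the at most $nd^{k+2}$ keys causes at most one call. Each call makes $O(nd)$ checks of its own. □

The next proposition identifies Definition 3 with the known tractability criterion. It is derived from [5] in Appendix A.

**Proposition 3.** *Computing $Z$ for $\Gamma$-networks takes polynomial time if $\Gamma$ is balanced, and is #P-hard otherwise.*

## 4. The dichotomy

**Theorem 1** *(Main result). Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is balanced, then on every $\Gamma$-network with $Z>0$ and under every ordering, a proposal without parents gives every sample the weight $Z$. The proposal and the consistency checks are computable in polynomial time.*

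*(b) If $\Gamma$ is not balanced, there are constants $\eta,\tau>0$ and arbitrarily large $\Gamma$-networks of bounded degree with the following property. Let $n$ be the number of variables, let $2\le k\le n^\eta$ and let $w\le n^\eta$. Then every $(k,w)$-proposal satisfies*

$$\mathrm{KL}(P_{\mathbf K}\,\|\,Q^F)\ge n/k^{\tau},$$

*and for every $N\le\exp(n/k^\tau)$,*

$$\Pr\big[\widehat Z_N<Z/k\big]\ge1-1/k .$$

*The last inequality also holds if each sample uses its own $(k,w)$-proposal, chosen after seeing the earlier samples.*

Part (a) follows from Propositions 1 and 3, since marginals and consistency are determined by weighted counts with evidence. For the rest of this section, $\Gamma$ is not balanced. We construct the networks and show that their correlations decay. We then locate many groups of steps and prove that the sampler errs in each group.

### 4.1. Constructing the networks

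Let $M$ be a definable matrix with a component $\beta$. A column of $(MM^{\mathsf T})^d$ indexed by an element of $\beta$ is a definable unary function with support $\beta$. Multiplying by this function isolates the component, up to a rescaling of its rows. So there is a connected definable matrix of rank at least two. Choose one with the fewest non-zero rows, and let $C\subseteq D$ index those rows.

Call a definable symmetric positive semidefinite matrix with support $C\times C$ a *kernel*. If $M$ is connected with non-zero rows $C$, then $(MM^{\mathsf T})^d$ is a kernel. It has the same left null space as $M$, and hence the same pairs of proportional rows.

Rows $s,s'$ of a kernel $B$ are proportional exactly when the inequality $B(s,s')^2\le B(s,s)B(s',s')$ is tight. The entrywise product of two kernels is a kernel, and its rows are proportional exactly when they are proportional in both factors. Hence there is a kernel $A$ whose proportional rows are proportional in every kernel.

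Proportionality in $A$ partitions $C$ into $q\ge2$ *classes*. Write $\sigma(s)$ for the class of $s$, and let $\alpha(s)=\sqrt{A(s,s)}$. Then

$$A(s,t)=\alpha(s)\alpha(t)\,\bar A(\sigma(s),\sigma(t)), \tag{2}$$

where $\bar A$ has unit diagonal and off-diagonal entries in $(0,1)$. Replace $A$ by an entrywise power for which $\bar A$ is strictly diagonally dominant. Then $\bar A$ and all its entrywise powers are invertible.

**Proposition 4.** *Let $M$ be a definable matrix whose non-zero rows lie in $C$, and let $\beta$ be a component. Rows of $\beta$ in the same class are proportional. If $\beta\neq C$, then $\beta$ lies within one class.*

**Proof.** If $\beta=C$, use the kernel $(MM^{\mathsf T})^d$. Otherwise let $\psi$ be a definable unary function with support $\beta$. Both $\psi(s)M(s,\cdot)$ and $\psi(s)A(s,\cdot)$ are connected and have fewer than $|C|$ non-zero rows. Both therefore have rank one. □

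Let $\phi(s)=\prod_{t\in C}A(s,t)^{e_t}$. We choose the positive integers $e_t$ outside finitely many hyperplanes, so that $\phi(s)\ne\phi(s')$ whenever $\sigma(s)\neq\sigma(s')$. The set $C_0$ of maximizers of $\phi$ then lies in one class, which we call class $0$.

A *link* is the gadget for

$$L(s,t)=\sum_xA(s,x)\,\phi(x)^h\,A(t,x)$$

made from two copies of a fixed gadget for $A$ and $h$ copies of a fixed gadget for $\phi$. The function $L$ has the form (2), with a positive invertible matrix $\bar L$ in place of $\bar A$.

For a set $I$ of internal variables with values $r$, let $L_r$ be the function defined by the link under that evidence. Given the terminals, these values have distribution $g_I(r\mid s,t)=L_r(s,t)/L(s,t)$.

**Definition 6** *(Silent set).* $I$ is silent toward the first terminal if, for every $t\in C_0$, the distribution $g_I(\cdot\mid s,t)$ does not depend on $s$. Silence toward the second terminal is defined symmetrically.

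Silence constrains only the values $t\in C_0$. For a suitable $h$, it has consequences for all $t$. The proof is in Appendix A.

**Proposition 5.** *There is an $h$ for which the following hold for every $I$.*

*(a) If $I$ is silent toward the first terminal, every column $L_r(\cdot,t)$ is a non-negative combination of columns of $A$.*

*(b) If $I$ is silent toward both terminals, $g_I(\cdot\mid s,t)$ depends on neither $s$ nor $t$.*

Fix this $h$ and let $\Delta=80q+4$. Take a $\Delta$-regular graph $G$ with $m$ vertices and girth $\Omega(\log m)$. Such graphs exist for arbitrarily large $m$ [16].

The network has a *hub* variable $S_v$ for each vertex $v$, a link on each edge, and $H$ copies of the gadget for $\phi$ at each hub. The constant $H$ is fixed below. The hub and its $H$ gadgets form the *site* of $v$. Each variable is thus located at a vertex or on an edge. The network has bounded degree and $n=\Theta(m)$ variables.

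Write $\sigma_v=\sigma(S_v)$. The construction gives three facts.

- **(F1)** Given the hubs, the interiors of the gadgets are independent, and each depends only on its own terminals.
- **(F2)** Given all the classes, the hubs are independent. A hub in class $c$ has distribution $\omega(s\mid c)\propto\phi(s)^H\alpha(s)^\Delta$. The classes form a pairwise Markov network on $G$ with edge matrix $\bar L$.
- **(F3)** Given the other hubs, $S_v\in C_0$ with probability at least $1-\delta$, where $\delta\to0$ as $H\to\infty$.

There is an $\omega_0>0$, independent of $H$, such that $\omega(t\mid0)\ge\omega_0$ for all $t\in C_0$. Let $\gamma_0\in(0,1]$ be a lower bound on all non-zero distances $\|g_I(\cdot\mid s,t)-g_I(\cdot\mid s',t)\|$. We fix $H$ so large that

$$\delta\le\min\{(4\Delta^3)^{-2},\ \omega_0\gamma_0/6\}. \tag{3}$$

### 4.2. Decay of correlations under arbitrary observations

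Observing internal variables can tie the values of distant hubs together rigidly. We show that, on average, their classes remain almost independent. Let $\sigma$ denote the vector of all classes.

**Proposition 6.** *For every set $\mathbf Y$ of variables and every set $T$ of vertices, $S_T$ is independent of $\sigma$ given $(\mathbf Y,\sigma_T)$.*

**Proof.** By adding hubs to $\mathbf Y$ one at a time, we may assume $T=\{u\}$. Fix $\mathbf y$ and two values $s,s'$ of $S_u$ that are consistent with $\mathbf y$ and lie in the same class. For an integer $p\ge1$, consider

$$M_p\big(s_u,(t_v)_{v\ne u}\big)=\sum_{(s_v)_{v\neq u}}P(\mathbf y,\mathbf s)\prod_{v\ne u}A(s_v,t_v)^p .$$

This matrix is definable up to a scalar, and its rows $s,s'$ have the same support. They are proportional by Proposition 4.

Use (2) and invert the $p$-th entrywise power of $\bar A$ in each coordinate. It follows that rows $s,s'$ are also proportional in the matrix

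$$(s_u,\mathbf c)\ \longmapsto\sum_{(s_v)_{v\ne u}\text{ with classes }\mathbf c}P(\mathbf y,\mathbf s)\prod_{v\ne u}\alpha(s_v)^p .$$

Each $2\times2$ minor on these rows is a finite sum of exponentials in $p$ with positive bases. It vanishes for all $p\ge1$, so it vanishes at $p=0$. This is the required independence. □

**Proposition 7.** *If the vertex sets $B$ and $T$ are at distance at least $R\ge1$, then for every set $\mathbf Y$ of variables,*

$$\mathbb E\,\big\|P(\sigma_B\mid\mathbf Y,S_T)-P(\sigma_B\mid\mathbf Y)\big\|\le|B|\,\Delta^{-2R}.$$

**Proof.** By Proposition 6, conditioning on hub values has the same effect on $\sigma$ as conditioning on their classes. So we may replace $S_T$ by $\sigma_T$. Given $\mathbf Y$, the hubs have the Markov property on $G$, and for the same reason so do the classes.

Draw $\sigma$ and $\sigma'$ independently given $\mathbf Y$. Let $J$ be the union of those connected components of $\{v:\sigma_v\ne\sigma'_v\}$ that meet $B$. The two copies agree on the outer boundary of $J$. Exchanging them on $J$ is therefore a measure-preserving involution.

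If $J$ misses $T$, the first copy has values $(\sigma'_B,\sigma_T)$ on $B\cup T$ after the exchange. The expectation in the statement is the distance between the laws of $(\mathbf Y,\sigma_B,\sigma_T)$ and $(\mathbf Y,\sigma'_B,\sigma_T)$. It is thus at most $\Pr[J\cap T\ne\emptyset]$.

If $J$ meets $T$, there is a path of $R$ disagreeing vertices starting in $B$. In one of the copies, at least half of these vertices are outside class $0$. Each copy has the unconditioned law, so (F3) bounds the probability by $2|B|(2\Delta\sqrt\delta)^R$. Now apply (3). □

### 4.3. Finding dependent steps in any ordering

Fix a $(k,w)$-proposal and let $\ell=\lceil\log_2(4k)\rceil$. Let $R\ge4\ell+2$ be an integer, and assume that the girth exceeds $6R$. Write $B_R(z)$ for the ball of radius $R$ around $z$, including its edges.

**Definition 7** *(Hidden and exposed vertices).* At a given point in the ordering, $v$ is *hidden* if the sampled variables of its site are independent of $S_v$, and the sampled part of every incident link is silent toward $v$. Otherwise $v$ is *exposed*.

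This depends on which variables have been sampled, and not on their values. All vertices start hidden, and an exposed vertex stays exposed. If step $i$ exposes $v$, then $X_i$ is located on an edge $uv$ or at $v$. We call $u$ the *partner* of $v$, choosing any neighbor in the second case.

**Definition 8** *(Legs and spiders).* Suppose that step $i$ exposes $v$, with partner $u$. A *leg* is a path $v=z_0,z_1,\dots,z_\lambda=z$ with $z_1\neq u$, whose vertices are all hidden just before step $i$. Its *branch* is the component of $v$ in the tree $B_{2R}(z)-z$.

The leg is *private* if every parent of $X_i$ located in $B_{2R}(z)$ is located in the branch. A *spider* with center $z$ consists of $q$ private legs ending at $z$, with distinct branches and lengths between $\ell$ and $2\ell$.

The $q$ steps of a spider are distinct, since the starting vertices of its legs are distinct and non-adjacent.

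**Proposition 8.** *If $w\le n^\eta$ for a small enough constant $\eta$, and $n$ is large, there are at least $m/(16q)$ spiders, no two of which share a step.*

**Proof.** Let the *core* be the largest induced subgraph on hidden vertices with minimum degree at least $\Delta/4=20q+1$. Initially the core is $G$.

We first show that the core is empty at the end. Hidden hubs have not been sampled. On a link between two hidden vertices, each non-zero $L_r$ is a multiple of $L$ by Proposition 5(b), and so has rank at least two. Hence the sampled variables do not separate the terminals of the link. The core is therefore a minor of the unsampled primal graph.

A graph with minimum degree at least three and girth at least $8\rho+3$ has a minor of minimum degree at least $3\cdot2^\rho$ [17, Section 7.2]. A non-empty core would thus force treewidth $m^{\Omega(1)}>w$.

Maintain the core by deleting newly exposed vertices, and then repeatedly deleting vertices of degree below $\Delta/4$. Deletions of the second kind remove fewer than $m\Delta/4$ of the $m\Delta/2$ edges. So at least $m/4$ vertices are exposed while in the core. Call them *roots*.

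Suppose that the spiders chosen so far use fewer than $m/16$ steps. A step exposes at most two vertices, so at least $m/8$ roots have unused steps. From each of these roots, grow a $20q$-ary tree of legs of length $2\ell$ in the core at that time.

For a root $v$, mark the locations of the parents of its step, marking both ends when the location is an edge. Discard a leg if $z_\ell$ lies on a path of length at most $3R$ from $v$ to a marked vertex. By the girth assumption, this excludes at most $2k\le(20q)^\ell/2$ choices of $z_\ell$. So at least half of the legs survive. Every initial segment of length at least $\ell$ of a surviving leg is private. Indeed, a parent violating privacy would be reached from $v$ through $z_\ell$.

Some vertex is the endpoint of at least $(20q)^{2\ell}/16$ surviving legs. Read backward, these legs form a tree of depth $2\ell$ with that many leaves. If every node at depth less than $\ell$ had fewer than $q$ children, there would be at most $(q\Delta)^\ell<(20q)^{2\ell}/16$ leaves. So some such node has at least $q$ children, and it is the center of a new spider. □

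### 4.4. The error at a spider

Fix a spider with center $z$ and steps $i_1<\dots<i_q$. Let $O$ consist of the hubs at distance $2R$ from $z$ and all variables located outside $B_{2R}(z)$. Given $O$, the remaining hubs form a tree network.

Consider leg $j$, with step $i=i_j$, starting vertex $v$ and partner $u$. Let $\beta_j$ be the component of the matrix $P(S_u,X_{<i})$ that contains $S_u$. It is a function of $S_u$, and it is also a function of $X_{<i}$. We divide the local history into two parts:

- $U_j$ consists of $\beta_j$ and the variables of $X_{<i}$ located in $B_R(z)$ and in branch $j$.
- $V_j$ consists of $\beta_1,\dots,\beta_{j-1}$ and the other variables of $X_{<i}$ located in $B_R(z)$.

Define

$$f_j=P(X_i\mid U_j,V_j,O),\qquad \bar f_j=P(X_i\mid U_j,O).$$

We drop the index $j$ when discussing a single leg. We will show that $f_j$ is close to the true conditional, that some $f_j$ depends on $V_j$, and that the sampler cannot reproduce this dependence.

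**Proposition 9.** $\mathbb E\|P_{i_j}-f_j\|\le12\Delta^{-R}$.

**Proof.** Let $\mathbf Y=X_{<i}$. By Propositions 6 and 4, the law of $S_u$ given $(\mathbf Y,\sigma_u,\sigma_v)$ is $\omega(\cdot\mid\sigma_u)$ conditioned on $\beta$.

Since $v$ is hidden, Proposition 5(a) and (2) show that the likelihood of $\mathbf Y$ given the hubs depends on $S_v$ only through $\sigma_v$. So, given $(\mathbf Y,S_u,\sigma_v)$, the law of $S_v$ is $\omega(\cdot\mid\sigma_v)$. By (F1), it follows that

$$P(X_i\mid\mathbf Y,\sigma_u,\sigma_v)\ \text{ is a function of }(U,\sigma_u,\sigma_v). \tag{4}$$

Let $\mathbf Y'$ be the part of $\mathbf Y$ in $B_R(z)$, and let $T$ be the sphere of radius $R$. Then $P(\sigma_u,\sigma_v\mid\mathbf Y,S_T)=P(\sigma_u,\sigma_v\mid\mathbf Y',S_T)$. Since $u$ and $v$ are at distance at least $R/2$ from $T$, two applications of Proposition 7 give

$$\mathbb E\|P(\sigma_u,\sigma_v\mid\mathbf Y)-P(\sigma_u,\sigma_v\mid\mathbf Y')\|\le4\Delta^{-R}.$$

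By (4), $P_i$ is within mean distance $4\Delta^{-R}$ of a function of $(U,V)$. It is therefore within mean distance $8\Delta^{-R}$ of its conditional expectation $P(X_i\mid U,V)$.

By (F1) and (F2), the triple $(X_i,U,V)$ is independent of $O$ given the classes in $B_R(z)$. Apply Proposition 7, with no observations, to these at most $2\Delta^R$ vertices and the sphere of radius $2R$. The joint law of the triple and $O$ is within $2\Delta^{-R}$ of the product of their laws. Hence $\mathbb E\|f-P(X_i\mid U,V)\|\le4\Delta^{-R}$. □

For the rest of this subsection, all probabilities are conditioned on an arbitrary value of $O$. We repeatedly use the following fact, in which $\kappa=(\max A/\min A)^2$, with both extremes taken over $C\times C$.

- **(F4)** Let $xx'$ be an edge with $x$ on a leg. Let $I$ be a set of internal variables of its link that is silent toward $x$, possibly the empty set. Let $Y$ be a function of $I$ and of the variables on the side of $x'$. Given all variables on the side of $x$, the law of $Y$ depends only on $\sigma_x$. Changing $\sigma_x$ changes each probability by a factor of at most $\kappa$.

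Indeed, by Proposition 5(a), $P(Y=y\mid S_x=s)$ is a ratio of two non-negative combinations of columns of $A$, evaluated at $s$. The factor $\alpha(s)$ cancels.

**Proposition 10.** *For every value of $O$, we have $\sum_j\mathbb E\|f_j-\bar f_j\|\ge2^{-O(\ell)}$, uniformly in $R$.*

**Proof.** Fix a leg. For a vertex $x$ and an observation $Y$, define

$$\gamma(x,Y)=\sum_y\min_p\sum_{a,c}\big|P(Y=y,X_i=a\mid\sigma_x=c)-p(a)P(Y=y\mid\sigma_x=c)\big|,$$

where $p$ ranges over distributions on $D$. This measures what $X_i$ reveals about $\sigma_x$ beyond $Y$.

*Step 1: the exposing step is informative.* For two classes $c,c'$, let $\mathrm{sep}(Y)$ be the distance between the laws of $Y$ given $\sigma_v=c$ and given $\sigma_v=c'$. The triangle inequality gives

$$\gamma(v,Y)\ge2\big(\mathrm{sep}(Y,X_i)-\mathrm{sep}(Y)\big). \tag{5}$$

Suppose first that $X_i$ is in the site of $v$. Let $Y_0$ be the previously sampled part of the site, so that $\mathrm{sep}(Y_0)=0$. The law of $(Y_0,X_i)$ depends on $S_v$. By Proposition 4, either it depends only on the class, or different classes give disjoint supports. In both cases it separates two classes. A site has finitely many subsets of variables, so $\gamma(v,Y_0)=\Omega(1)$.

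Suppose next that $X_i$ is on the link $uv$. Let $r$ be the previously sampled values on the link. Let $Y_0$ be the part of $U$ on the link and on the side of $u$, including $\beta$. Conditioned on $S_u\in C_0$, the law of $(S_u,r)$ does not depend on $\sigma_v$. Thus, for every pair of classes,

$$\mathrm{sep}(Y_0)\le\mathrm{sep}(S_u,r)\le\delta .$$

Since step $i$ exposes $v$, there is a $t\in C_0$ such that the law of $r'=(r,X_i)$ given $S_u=t$ depends on $S_v$. Apply Proposition 4 to the matrix $(s,r')\mapsto L_{r'}(s,t)$, with the same two cases as before. It gives classes $c,c'$ for which the laws of $r'$, conditioned also on $S_u=t$, are at distance at least $\gamma_0$.

Conditioned instead on $\sigma_u=0$, the two laws of $(r',S_u)$ are at distance at least $\omega_0\gamma_0$. These laws do not depend on $O$. By Proposition 6, they give $S_u$ the same conditional law given $r'$, so dropping $S_u$ preserves their distance. Removing the condition $\sigma_u=0$ costs at most $2\delta$. By (3) and (5),

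$$\gamma(v,Y_0)\ge2(\omega_0\gamma_0-3\delta)=\Omega(1).$$

*Step 2: the information reaches the center.* We move along the leg and add the rest of $U$ to the observation. The remaining sampled variables at the sites of the leg and on its links are independent of the hubs and of the other observations. This follows from Definition 7 and Proposition 5(b). Adding them does not change $\gamma$.

At $z_l$, let $Y'$ be the part of $U$ on or beyond a side link that has not yet been included. By (F4), $Y'$ is independent of $(Y,X_i)$ given $\sigma_{z_l}$. Therefore

$$\gamma(z_l,(Y,Y'))\ge\gamma(z_l,Y)\sum_{y'}\min_cP(y'\mid\sigma_{z_l}=c)\ge\gamma(z_l,Y)/\kappa .$$

Now move from $z_l$ to $z_{l+1}$. By (F4), each vector indexed by $c$ in the definition of $\gamma$ is multiplied by the matrix $P(\sigma_{z_l}\mid\sigma_{z_{l+1}})$. This matrix is $\bar L$ multiplied on both sides by diagonal matrices whose diagonal entries lie between positive constants. Its inverse has bounded norm, so $\gamma$ loses at most a constant factor.

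After at most $2\ell$ moves, we obtain $\gamma(z,U)\ge2^{-O(\ell)}$.

*Step 3: two legs are correlated.* For each $j$, take $p=\bar f_j$ in the definition of $\gamma(z,U_j)$, and keep the pair $(a_j,c_j)$ with the largest contribution. Choose signs $\psi_j(U_j)\in\{-1,1\}$ that match the terms of this contribution, and put

$$\xi_j=\psi_j(U_j)\big(\mathbf 1[X_{i_j}=a_j]-\bar f_j(a_j)\big),\qquad b_j=\mathbb E[\xi_j\mid\sigma_z].$$

Each $b_j$ has mean zero and satisfies $b_j(c_j)\ge2^{-O(\ell)}$. Every class has probability $\Omega(1)$, so the $L^2$ norm of $b_j$ is at least $2^{-O(\ell)}$.

The mean-zero functions of $\sigma_z$ form a space of dimension $q-1$. The Gram matrix of the $q$ normalized functions $b_j$ is therefore singular. Hence it has an off-diagonal entry of absolute value at least $1/(q-1)$. By (F4), the branches are independent given $\sigma_z$. So, for some $j'<j$,

$$|\mathbb E\,\xi_{j'}\xi_j|=|\mathbb E\,b_{j'}b_j|\ge2^{-O(\ell)}.$$

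Finally, $\xi_{j'}$ is a function of $V_j$ that is bounded by one in absolute value. Conditioning on $(U_j,V_j)$ bounds the left side by $\mathbb E\|f_j-\bar f_j\|$. □

We now allow the solver to return whichever set of values suits the proposal best. Define

$$e_j=\min_{D'}\big\|f_j-Q_{i_j}(\cdot\mid\mathbf{pa}_{i_j},\ X_{i_j}\in D')\big\|,$$

where $D'$ ranges over the subsets of $D$ with positive proposal probability.

**Proposition 11.** *For every value of $O$, we have $\mathbb E\|f_j-\bar f_j\|=O(\mathbb E\,e_j)$.*

**Proof.** Since the leg is private and $O$ is fixed, the variables of the branch determine $U$, $X_i$ and $\mathbf{pa}_i$. Apply (F4) to the last link of the leg. Changing the values in the branch changes the probability of each value of $V$ by a factor of at most $\kappa$.

Let $V'$ be an independent copy of $V$, and let $f',e'$ be obtained from $f,e$ by substituting $V'$ for $V$. Then

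$$\mathbb E\,e'\le\kappa\,\mathbb E\,e,\qquad \mathbb E\|f-\bar f\|\le\kappa\,\mathbb E\|f-f'\|. \tag{6}$$

The second inequality uses that $\bar f$ is the average of $f$ over $V$ given $U$. By Bayes' rule, $f$ and $f'$ are also within a factor $\kappa^2$ of each other at every value.

Let $\pi,\pi'$ be the conditioned proposals that attain $e,e'$, with sets $D_1,D_2$ respectively. They come from the same row of the table. Comparing both with that row conditioned on $D_1\cap D_2$ gives

$$\|\pi-\pi'\|\le\pi(D\setminus D_2)+\pi'(D\setminus D_1).$$

This bound is trivial if the intersection has probability zero. Moreover,

$$\pi(D\setminus D_2)\le e+f(D\setminus D_2)\le e+\kappa^2f'(D\setminus D_2)\le e+\kappa^2e',$$

and symmetrically for $\pi'$. Thus $\|f-f'\|\le(2+\kappa^2)(e+e')$, and (6) completes the proof. □

### 4.5. From local errors to sample size

**Proof of Theorem 1(b).** For a spider $\mathcal S$, let $e(\mathcal S)=\sum_je_j\in[0,q]$. Propositions 10 and 11 give

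$$\mathbb E[e(\mathcal S)\mid O_{\mathcal S}]\ge\theta,\qquad\text{where }\theta=k^{-O(1)}.$$

Choose $R=O(\log k)$ with $R\ge4\ell+2$ and $48q\Delta^{-R}/\theta\le1/(8k^2)$. For small $\eta$ and large $n$, the girth exceeds $6R$. By Proposition 8, we can take $M=\lceil m/(16q)\rceil$ spiders with disjoint steps.

The centered variable $e(\mathcal S)-\mathbb E[e(\mathcal S)\mid O_{\mathcal S}]$ depends only on the ball of radius $2R$ around the center and on at most $qk$ parents. If none of these variables is located in the corresponding ball of $\mathcal S'$, it is a function of $O_{\mathcal S'}$. The two centered variables are then orthogonal.

A vertex is the center of at most $2\Delta^{2\ell}$ of the spiders, because their legs start at distinct vertices. So each $\mathcal S$ has only $k^{O(1)}$ exceptions $\mathcal S'$. By Chebyshev's inequality,

$$P\Big(\sum_{\mathcal S}e(\mathcal S)<M\theta/2\Big)\le\frac{k^{O(1)}}{M}\le\frac1{8k^2},$$

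provided that $\eta$ is small enough.

By Proposition 9 and Markov's inequality, the sum of $\|P_{i_j}-f_j\|$ over all $qM$ steps exceeds $M\theta/4$ with probability at most $1/(8k^2)$.

Let $\varepsilon_i=\|P_i-Q_i^F\|$. Since $Q^F_i$ is one of the candidates in the definition of $e_j$, we have $\varepsilon_{i_j}\ge e_j-\|P_{i_j}-f_j\|$. By the Cauchy–Schwarz inequality,

$$P\Big(\sum_i\varepsilon_i^2\ge\Lambda\Big)\ge1-\frac1{4k^2},\qquad\text{where }\Lambda=\frac{M\theta^2}{16q}. \tag{7}$$

Choose $\tau$ so that $\Lambda/4\ge n/k^\tau$. Decrease $\eta$, if necessary, so that $e^{-\Lambda/4}\le1/(4k^2)$ for large $n$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(P_{\mathbf K}\,\|\,Q^F)\ge2\,\mathbb E\sum_i\varepsilon_i^2\ge\Lambda .$$

For the sample mean, we use $\sum_a\sqrt{P_i(a)Q_i^F(a)}\le\sqrt{1-\varepsilon_i^2}\le e^{-\varepsilon_i^2/2}$. Summing out the variables from last to first and using (1), we get

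$$\mathbb E_P\Big[\sqrt{Z/W}\ \exp\Big(\tfrac12\sum_i\varepsilon_i^2\Big)\Big]\le1 .$$

Markov's inequality and (7) now give $P(W\le Ze^{\Lambda/2})\le1/(4k^2)+e^{-\Lambda/4}\le1/(2k^2)$. A sample drawn from $Q^F$ therefore satisfies

$$\mathbb E_{Q^F}\big[W\,\mathbf 1[W\le Ze^{\Lambda/2}]\big]\le\frac Z{2k^2},\qquad Q^F\big(W>Ze^{\Lambda/2}\big)\le e^{-\Lambda/2}.$$

Both bounds hold for every $(k,w)$-proposal, so they also hold conditionally on earlier samples. Apply Markov's inequality to the mean of the truncated weights, and a union bound to the large weights. For $N\le e^{\Lambda/4}$,

$$\Pr[\widehat Z_N\ge Z/k]\le\frac1{2k}+Ne^{-\Lambda/2}\le\frac1k .\qquad\square$$

### 4.6. Tightness and comparison with Gibbs sampling

On these networks, the polynomial dependence of the divergence on $k$ is necessary. Sample the hubs first. Give each hub its true conditional distribution given the earlier hubs within distance $\rho$, where $\rho$ is the largest integer with $2\Delta^\rho\le k$. Then sample each gadget exactly, which needs only a constant number of parents.

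By Proposition 7, applied twice, the mean error at each hub is $O(k^{-2})$. The probabilities of the values in $C$ are bounded below, so the divergence is $O(n/k^2)$. Thus, for $k$ between a large constant and $n^\eta$, the best divergence is $n/k^{\Theta(1)}$.

The networks are also easy to sample by other means. With the gadgets summed out, any two conditional distributions of a hub differ by at most $\delta$, and $\Delta\delta<1/2$. By path coupling [18], Gibbs sampling on the hubs mixes in $O(n\log n)$ steps. Every unbalanced language therefore has networks on which this Gibbs sampler mixes rapidly, while SampleSearch with a bounded number of parents needs exponentially many samples.

## 5. Conclusion

We classified all finite non-negative rational languages, with evidence allowed, by the worst-case sample size of SampleSearch with bounded-parent proposals. On balanced languages, the solver and the marginals together reproduce the posterior exactly. On all other languages, no choice of static ordering, polynomial-size tables or $w$-cutset with $w\le n^\eta$ achieves a polynomial sample size. The same is true when the proposal is learned from earlier samples, a direction suggested in [1].

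The lower bound concerns worst-case networks, and we did not optimize its constants. It is compatible with the good performance reported in [1] on particular benchmarks. It does not cover orderings that depend on the values in the current sample, proposals computed from the whole prefix, or estimators that resample or recombine partial samples. Whether one of these extensions moves the dividing line remains open.

## Appendix A. Proofs

**Proof of Proposition 3.** Theorem 4 of [5] states that weighted counting takes polynomial time if the language is weakly balanced and its supports are strongly rectangular, and that it is #P-hard otherwise. We apply it to $\Gamma$ together with the evidence factors.

A *polymorphism* is an operation on $D$ that preserves all these supports. Strong rectangularity is equivalent to the existence of a ternary polymorphism with $p(x,y,y)=x$ and $p(y,y,z)=z$ [4]. It remains to construct one when $\Gamma$ is balanced. We use a standard local-to-global argument (compare [19]).

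The ternary polymorphisms are the solutions of a $\Gamma$-network with one variable for each element of $D^3$. Fix $a\ne b$. Consider the definable matrix whose rows are indexed by the value at $(a,a,b)$, and whose columns are indexed by the values at all triples $(x,y,y)$.

The second and third projections occupy the same column, in rows $a$ and $b$. By balance, these rows have the same support. The first projection lies in row $a$, so its column is also non-zero in row $b$. This gives a polymorphism $p_{ab}$ with $p_{ab}(x,y,y)=x$ for all $x,y$, and $p_{ab}(a,a,b)=b$.

Start with $p$ equal to the first projection. If $p(c,c,b)=a\neq b$ for some $c,b$, replace $p$ by

$$(x,y,z)\mapsto p_{ab}\big(p(x,y,z),\,p(y,y,z),\,z\big).$$

This preserves the identity $p(x,y,y)=x$ and every equation $p(c',c',b')=b'$ that already holds. It also makes $p(c,c,b)=b$. After at most $d^2$ replacements, both identities hold. □

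**Proof of Proposition 5.** Let $I'$ be a set of internal variables of the gadget for $A$, and let $A_r$ be the function defined when they take the values $r$. For $t\in C$, consider the condition that there are numbers $p_r(h)$ with

$$\sum_xA_r(s,x)\phi(x)^hA(t,x)=p_r(h)\sum_xA(s,x)\phi(x)^hA(t,x)\quad\text{for all }r\text{ and all }s\in C. \tag{8}$$

We claim that if (8) holds for infinitely many $h$, then every $A_r$ is a multiple of $A$.

Put $\tilde A(s,c)=\alpha(s)\bar A(\sigma(s),c)$, which has full column rank, and let

$$\mu_c(h)=\sum_{x\text{ in class }c}\alpha(x)\phi(x)^hA(t,x).$$

The functions $\mu_c$ are positive sums of exponentials in $h$. By the choice of $\phi$, their sets of bases are disjoint. So no non-trivial linear combination of them has infinitely many zeros.

Apply Proposition 4 to the matrix with rows $x$, columns $(r,s)$ and entries $A_r(s,x)$. Its non-zero rows are exactly $C$.

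Suppose that this matrix is connected. Rows in the same class are then proportional, and summing over $r$ shows that the ratios are those of $\alpha$. So $A_r(s,x)=\tilde A_r(s,\sigma(x))\alpha(x)$ for some matrix $\tilde A_r$, and (8) becomes

$$\big(\tilde A_r-p_r(h)\tilde A\big)\mu(h)=0 .$$

Multiplying by a left inverse of $\tilde A$ shows that $p_r(h)$ is an eigenvalue of a fixed matrix. Some value $p$ therefore occurs for infinitely many $h$. It follows that $\tilde A_r=p\tilde A$, as claimed.

Suppose instead that the matrix is not connected. Then each non-zero $A_r(s,\cdot)$ is supported in one class. Fix $r$ with $A_r\ne0$. The right sides of (8) for different $s$ are positive and within a constant factor of one another. Hence the left sides have the same exponential growth rate $\max\{\phi(x):A_r(s,x)>0\}$. The supporting class therefore depends only on $r$.

Summing (8) over the values $r$ with supporting class $c$ gives

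$$\tilde A(\cdot,c)\,\mu_c(h)=p\sum_{c'}\tilde A(\cdot,c')\,\mu_{c'}(h)$$

for some $p$. Since $q\ge2$ and all $\mu_{c'}(h)$ are positive, this contradicts full column rank. The claim follows.

There are finitely many pairs $(I',t)$. So we can fix $h$ large enough that (8), for this $h$ and any pair, forces every $A_r$ to be a multiple of $A$.

For (a), let $I'$ be the part of $I$ that is internal to the first copy of the gadget for $A$. Silence implies (8) for $t\in C_0$. Hence $L_r(s,t)=\sum_xA(s,x)\nu_r(x,t)$ for some $\nu_r\ge0$.

For (b), the same argument at both ends gives $L_r(s,t)=\sum_xA(s,x)\nu_r(x)A(t,x)$. Silence gives $L_r(\cdot,t)=p_rL(\cdot,t)$ for a fixed $t\in C_0$. Since $\bar A$ is positive and invertible, for every class $c$ we have

$$\sum_{x\text{ in class }c}\alpha(x)^2\nu_r(x)=p_r\sum_{x\text{ in class }c}\alpha(x)^2\phi(x)^h .$$

By (2), $L_r=p_rL$. □
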